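\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\crr}{\mathcal{R}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\te}{\theta}
\newcommand{\vp}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Limits of one-point inference]{On the limits of one-point inference for fractional differential equations}
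\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Brownian motion, pseudo-likelihood, minimax lower bound, Fisher information, unordered samples}

\begin{abstract}
For a stationary solution, the pseudo-likelihood of Chronopoulou and Tindel is a symmetric function of the observations. We prove lower bounds for all symmetric estimators. Consider the drift of a stationary fractional Ornstein--Uhlenbeck process with Hurst parameter $H>1/2$, observed $n$ times with a fixed step. The minimax quadratic risk of symmetric estimators has order $1/n$, $(\log n)/n$ or $n^{4H-4}$, according as $H<3/4$, $H=3/4$ or $H>3/4$. The pseudo-likelihood attains this order, while ordered data allow $1/n$. For a second linear equation the risk is $n^{2H-2}$ instead of $1/n$, for every $H>1/2$. More generally, for smooth monotone transforms of a long memory Gaussian sequence satisfying regularity conditions, the order of the Fisher information in the unordered sample is determined by the polynomial degree of the one-point score.
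\end{abstract}

\maketitle

\section{Introduction}

We begin with the question, our answer, and its relation to earlier work. A second subsection lists what our arguments leave undecided.

\subsection{Motivations and outline of the results}

Let $B$ be a fractional Brownian motion with Hurst parameter $H\in(1/2,1)$, and suppose that the solution of
\[
dY_t=\mu(Y_t;\te)\,dt+\sigma(Y_t;\te)\,dB_t
\]
is observed at times $t_i=i\tau$, $i=1,\ldots,n$. The process is not Markov, so its likelihood does not split into transition densities. Chronopoulou and Tindel \cite{CT} proposed to maximize instead
\begin{equation}\label{eq:pseudo}
\mathcal L_n(\te)=\sum_{i=1}^n\ln p(t_i,Y_{t_i};\te),
\end{equation}
where $p(t,\cdot\,;\te)$ is the density of $Y_t$, and they developed a Malliavin calculus procedure to compute its gradient. They pointed out that the statistical value of a criterion involving one observation at a time is not evident, and left this question open.

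For a stationary solution, $p$ does not depend on $t$, and \eqref{eq:pseudo} is unchanged when the observations are permuted. This remains true if one changes the contrast function, fits marginal moments, or minimizes a distance between the empirical and invariant measures as in \cite{PTV}. To know how far the method can be improved along such lines, one needs a lower bound for all symmetric functions of the sample.

We allow a little more information. Let $L\ge2$ divide $n$, and cut $\{1,\ldots,n\}$ into consecutive \emph{windows} of length $L$. Let $\cg_{n,L}$ be the $\sigma$-field generated by the unordered samples $\{Y_{t_i};\,i\in W\}$, one for each window $W$. For a compact interval $\Theta\subset(0,\infty)$ of positive length, set
\[
\crr(n,L)=\inf_{\hat\te}\,\sup_{\te\in\Theta}\be_\te\big[(\hat\te-\te)^2\big],
\]
where $\hat\te$ ranges over $\cg_{n,L}$-measurable estimators. The case $L=n$ corresponds to symmetric estimators. By Jensen's inequality, independent randomization, such as the Monte Carlo step in \cite{CT}, does not lower this risk.

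\begin{theorem}\label{thm:minimax}
Let $H\in(1/2,1)$ and $\tau>0$ be fixed and known. The constants implied by $\asymp$ depend only on $H$, $\tau$ and $\Theta$.

\smallskip\noindent
\emph{(i)} For the stationary solution of
\begin{equation}\label{eq:ou}
dY_t=-\te Y_t\,dt+dB_t,
\end{equation}
and for every divisor $L\ge2$ of $n$,
\[
\crr(n,L)\asymp
\begin{cases}
1/n & \text{if } H<3/4,\\
(\log L)/n & \text{if } H=3/4,\\
L^{4H-3}/n & \text{if } H>3/4.
\end{cases}
\]

\noindent
\emph{(ii)} For the stationary solution of
\begin{equation}\label{eq:vas}
dY_t=-\te(Y_t-\te)\,dt+\te^H dB_t,
\end{equation}
we have $\crr(n,n)\asymp n^{2H-2}$, whereas $\crr(n,2)\asymp 1/n$ for even $n$.

\smallskip\noindent
\emph{(iii)} For both equations, the maximizer of \eqref{eq:pseudo} over $\Theta$ attains the order of $\crr(n,n)$.
\end{theorem}

Equation \eqref{eq:ou} is the first numerical example of \cite{CT}. For this equation and for \eqref{eq:vas}, the pseudo-likelihood thus has the best rate that a symmetric method can have. That rate is polynomially slower than the one available from consecutive pairs, when $H>3/4$ for \eqref{eq:ou} and whenever $H>1/2$ for \eqref{eq:vas}.

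The lower bounds come from a general description of the information in an unordered sample. We state it informally here. The precise version is Theorem \ref{thm:info}.

\begin{theorem}\label{thm:loose}
Suppose that $Y_{t_i}=\Phi_\te(X_i)$, where $\Phi_\te$ is smooth and increasing and $X$ is a standardized stationary Gaussian sequence with memory exponent $H$, under the regularity conditions of Hypothesis \ref{hyp}. Fix $\te$, and assume that the score of one observation is not identically zero. Let $j$ be its degree as a polynomial in $X_i$, with $j=\infty$ if it is not a polynomial. Then the Fisher information in the unordered sample has order
\[
n^{2j(1-H)},\qquad n/\log n,\qquad\text{or}\qquad n,
\]
according as $2j(1-H)$ is less than, equal to, or greater than $1$.
\end{theorem}

Limit theorems under long memory are governed by the Hermite rank, which is the \emph{lowest} order in a Hermite expansion (see for instance \cite{DT}). The information is governed by the \emph{highest} order.

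The closest earlier results concern particular estimators. For \eqref{eq:ou}, the second moment estimator and its change of behavior at $H=3/4$ are analyzed by Hu, Nualart and Zhou \cite{HNZ}, and polynomial variations by Es-Sebaiy and Viens \cite{EV}. The same three regimes appear for Gaussian composite likelihoods in \cite{DY,BCC}. For contractive equations with additive noise, under a strong identifiability condition, \cite{PTV} bounds the risk of a symmetric estimator by $Cn^{2H-2}$ plus simulation errors. Likelihood inference from the whole path of \eqref{eq:ou} is studied in \cite{KL}. The upper bounds in Theorem \ref{thm:minimax} are routine in view of these works. Our contribution is the lower bounds, and we know of no earlier result showing that every symmetric estimator suffers such a loss in a long memory model. The variance of additive statistics does not settle this, since a nonlinear function of the empirical measure can cancel leading fluctuations. Centering by the sample mean is the simplest instance.

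On the side of unordered data, \cite{HJS} discusses the loss of Fisher information under a random permutation. Han and Niles-Weed \cite{HN} and Liang and Han \cite{LH} compare permuted independent observations with i.i.d.\ ones. Lemma \ref{lem:hide} below is a differential estimate in the spirit of \cite[Theorem 1.6]{HN}. Its proof uses a common component of the individual laws, an idea taken from the literature on privacy amplification by shuffling \cite{BBGN,FMT}.

Our argument runs as follows. An infinitesimal change of $\te$ moves the sample along a vector field. We subtract a second field, constant on long intervals, which has the same effect on finitely many empirical moments. The second field can be absorbed in the low frequencies of the noise by a Malliavin type integration by parts, and the cost of this step gives the rate. The difference of the two fields is almost invisible once the order of the observations is lost.

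Section \ref{sec:prelim} contains the hypotheses and the Gaussian tools. The representation of the score is obtained in Section \ref{sec:score}, and the information is estimated in Section \ref{sec:info}. Section \ref{sec:examples} treats the two equations and proves Theorem \ref{thm:minimax}.

\subsection{Remaining open problems}

Theorem \ref{thm:loose} covers scalar equations which a smooth change of variable turns into a fractional Ornstein--Uhlenbeck equation, subject to our growth conditions. We do not treat general nonlinear drifts or systems, where the transformation to a Gaussian sequence is missing.

We also obtain orders of magnitude only. When $2j(1-H)<1$, the proof suggests a non-Gaussian limit experiment made of finitely many multiple Wiener integrals. Identifying it should give the optimal constant, which we do not expect \eqref{eq:pseudo} to attain in general. Finally, Theorem \ref{thm:loose} is a statement about information at a given parameter value. We construct matching estimators only for \eqref{eq:ou} and \eqref{eq:vas}.

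\section{Preliminaries and notations}\label{sec:prelim}

\begin{notation}
Set $\al=1-H\in(0,1/2)$ and
\[
S_q(L)=\sum_{k=1}^Lk^{-2q\al},\qquad S_\infty(L)=1.
\]
Let $Q\ge1$ be the largest integer such that $2Q\al<1$. Then
\begin{equation}\label{eq:S}
S_q(L)\asymp L^{1-2q\al}\ \ (0\le q\le Q),\qquad S_{Q+1}(L)\le1+\log L,\qquad S_{Q+2}(L)\le C.
\end{equation}
We write $h_q$ for the monic Hermite polynomials, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and a dot for derivatives in $\te$. Constants $c,C>0$ may change from line to line, but do not depend on $n$, $L$ or $\te$.
\end{notation}

\subsection{The statistical model}

In the general setting, $\Theta$ is any compact interval and $Y_i$ stands for the $i$-th observation.

\begin{hypothesis}\label{hyp}
We have $Y_i=\Phi_\te(X_i)$, where:

\smallskip\noindent
\emph{(i)} Under $\bp_\te$, the sequence $X$ is centered, stationary and Gaussian, with unit variance and $\be_\te[X_0X_k]=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\la}f_\te(\la)\,d\la$. The function $f$ is even in $\la$ and smooth on $\Theta\times(0,\pi]$, where it satisfies
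\[
f_\te(\la)\ge c\la^{2\al-1},\qquad
|\partial_\te^a\partial_\la^bf_\te(\la)|\le C\la^{2\al-1-b},\quad a,b\in\{0,1\}.
\]

\noindent
\emph{(ii)} The map $(\te,x)\mapsto\Phi_\te(x)$ is smooth, and each $\Phi_\te$ is an increasing diffeomorphism of $\R$. The function $g_\te=\partial_\te\Phi_\te/\partial_x\Phi_\te$ satisfies $|g_\te(x)|+|g_\te'(x)|\le C(1+|x|)^C$.
\end{hypothesis}

From now on we usually omit $\te$. Let $\Sigma$ and $\vp_\Sigma$ be the covariance and the density of $X=(X_1,\ldots,X_n)$. The change of variables formula shows that the score of $(Y_1,\ldots,Y_n)$, that is the $\te$-derivative of its log-density, is
\begin{equation}\label{eq:score}
\Lambda=(\partial_\te\ln\vp_\Sigma)(X)+\sum_{i=1}^n\big[g(X_i)(\Sigma^{-1}X)_i-g'(X_i)\big].
\end{equation}
The Fisher information carried by $\cg_{n,L}$ is
\[
I_{n,L}(\te)=\big\|\be[\Lambda\,|\,\cg_{n,L}]\big\|_2^2 .
\]
At fixed $\te$, the $\sigma$-field $\cg_{n,L}$ is also generated by the unordered samples $\{X_i;\,i\in W\}$.

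For $n=1$ the score is $X_1g(X_1)-g'(X_1)$. If $g=\sum_q a_qh_q$, this equals $\sum_qa_qh_{q+1}(X_1)$. When $g\not\equiv0$, the degree in Theorem \ref{thm:loose} is therefore
\[
j=j(\te)=1+\deg g\in\{1,2,\ldots,\infty\}.
\]
By (ii), whenever $g_\te$ is a polynomial, its degree and its coefficients are bounded uniformly in $\te$.

\begin{example}
Take $\Phi_\te(0)=0$ and $\Phi_\te'(x)=1+\te x^{k-2}+\te^2x^{2k-4}$, with $k\ge2$. Then $j(0)=k$. The degree $1$ is given by $\Phi_\te(x)=x+\te$.
\end{example}

\subsection{Gaussian techniques}

A square integrable function of a Gaussian vector has \emph{rank at least $q$} if it is orthogonal to all polynomials of degree less than $q$ in this vector. We use three known facts.

\smallskip\noindent
(G1) If $P$ is a polynomial of degree at most $d$ in independent standard Gaussian variables, then $\|P\|_p\le C_{p,d}\|P\|_2$ for $p<\infty$. Each first partial derivative satisfies $\|\partial P\|_2\le\sqrt d\,\|P\|_2$. See \cite[Chapter 5]{Ja} for the first bound. The second follows from the Hermite expansion.

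\smallskip\noindent
(G2) Let $\Xi,\Xi'$ be jointly Gaussian vectors, and let $\rho$ be the largest correlation between a linear form in $\Xi$ and a linear form in $\Xi'$. If $G(\Xi)$ has rank at least $q$, then
\[
|\be[G(\Xi)G'(\Xi')]|\le\rho^q\,\|G(\Xi)\|_2\,\|G'(\Xi')\|_2 .
\]
Indeed, conditional expectation acts on the $k$-th chaos as the $k$-th tensor power of an operator of norm $\rho$. See \cite[Chapter 4]{Ja} and \cite[Lemma 1]{Ar}.

\smallskip\noindent
(G3) If $P$ is a nonzero polynomial of degree at most $d$ in Gaussian variables, then $\bp(|P|\le t\|P\|_2)\le C_d\,t^{1/d}$ for $t>0$. This is the Carbery--Wright inequality \cite[Theorem 8]{CW}.

\section{Probabilistic expression for the score}\label{sec:score}

We first build $X$ from independent pieces, and then write the score in terms of these pieces. Hypothesis \ref{hyp} is in force in this section and the next.

\subsection{A decomposition of the noise}

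Choose $s\in(0,1/2)$, independent of $\te$, so small that
\[
r(\la):=f(\la)-s^2|\la|^{2\al-1}-2s^2\ge f(\la)/2 .
\]
Consider four independent centered Gaussian objects. The first two are sequences $Z,Z'$ of i.i.d.\ standard variables. The third is a stationary sequence $X^0$ with spectral density $s^2|\la|^{2\al-1}$. The fourth is a stationary pair $(R,V)$ with spectral matrix
\[
\begin{pmatrix} r&\dot f/2\\ \dot f/2&1+\dot f^2/(4r)\end{pmatrix}.
\]
We realize $X$ as
\begin{equation}\label{eq:decomp}
X=U+sZ,\qquad U=R+X^0+sZ',
\end{equation}
and we set $\bar U=U/\sqrt{1-s^2}$, which has unit variance. By construction,
\begin{equation}\label{eq:VX}
\be[V_iX_k]=\tfrac12\dot\Sigma_{ik}.
\end{equation}
Since $\dot\Sigma_{ii}=0$, the three coordinates of
\[
\Xi_i=(R_i+X_i^0,\ Z_i',\ V_i)
\]
are independent. Their variances lie in $[1/2,C]$.

Every entry $\phi$ of the spectral matrix of $\Xi$ is even and satisfies $|\phi|+\la|\phi'|\le C\la^{2\al-1}$ on $(0,\pi]$. Split $\int_0^\pi\phi(\la)\cos(k\la)\,d\la$ at $\la=1/k$ and integrate by parts on $[1/k,\pi]$. This gives
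\begin{equation}\label{eq:decay}
|\Sigma_{ik}|+\big\|\mathrm{Cov}(\Xi_i,\Xi_k)\big\|\le C(1+|i-k|)^{-2\al}.
\end{equation}

When $j<\infty$, we introduce
\begin{equation}\label{eq:v}
\tilde g=\sum_{k\ge0}\frac{(-s^2)^k}{k!}\,g^{(2k)},\qquad
v_i=V_i+\tilde g(U_i+sZ_i'),
\end{equation}
together with
\[
\ka=(j-1)\al,\qquad [\psi]^2=\be\big[(1+|U_0|)^{2j}\psi(U_0)^2\big].
\]
The polynomial $\tilde g$ has degree $j-1$, and $\be[v_i^2\,|\,U_i]\le C(1+|U_i|)^{2j}$.

\begin{lemma}\label{lem:sums}
Let $J$ be an interval of at most $L$ integers, and let $\psi(U_0)$ have rank at least $q\ge0$. Then
\begin{equation}\label{eq:sum1}
\Big\|\sum_{i\in J}\psi(U_i)\Big\|_2^2\le C_q\,L\,S_q(L)\,\|\psi(U_0)\|_2^2 .
\end{equation}
If $j<\infty$, we also have
\begin{equation}\label{eq:sum2}
\Big\|\sum_{i\in J}v_i\psi(U_i)\Big\|_2^2\le C_q\,L^{1+2\ka}S_q(L)\,[\psi]^2 .
\end{equation}
\end{lemma}

\begin{proof}
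By (G2) and \eqref{eq:decay}, a function $G(\Xi_0)$ of rank at least $q$ satisfies
\[
\Big\|\sum_{i\in J}G(\Xi_i)\Big\|_2^2\le C_qLS_q(L)\|G(\Xi_0)\|_2^2 .
\]
Conditioning a polynomial in $\Xi_0$ on $U_0$ does not raise its degree. Hence $\psi(U_0)$ has rank at least $q$ as a function of $\Xi_0$, and \eqref{eq:sum1} follows.

Multiplying $\psi(U_0)$ by $\tilde g(U_0+sZ'_0)$ lowers the rank by at most $j-1$. Multiplying it by $V_0$ does not lower the rank, because $V_0$ is independent of the other two coordinates. Thus $v_0\psi(U_0)$ has rank at least $(q-j+1)_+$, and its norm is at most $C[\psi]$. It remains to note that $S_{(q-j+1)_+}(L)\le L^{2\ka}S_q(L)$, term by term.
\end{proof}

Next we extract independent low frequency variables from $X^0$. Take a finite set of integers $\ell$, called \emph{scales}, each at least twice the previous one. For each scale, let $\cj_\ell$ be a family of disjoint intervals of $\{1,\ldots,n\}$, of length at most $\ell$. Let $\cj$ be the disjoint union of these families, and write $\ell(J)$ for the scale of $J\in\cj$.

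\begin{lemma}\label{lem:split}
There is $\ep>0$, depending only on $\al$ and $s$, such that $(X_i^0)_{1\le i\le n}$ can be realized as
\[
X^0=X^1+\ep\sum_{J\in\cj}\ell(J)^{-\al}\,\xi_J\1_J,
\]
where the $\xi_J$ are i.i.d.\ standard Gaussian variables, independent of the Gaussian vector $X^1$.
\end{lemma}

\begin{proof}
It suffices to compare covariance matrices, that is to prove for $a\in\R^n$ that
\begin{equation}\label{eq:compare}
\sum_J\ell(J)^{-2\al}\langle a,\1_J\rangle^2\le C\int_{-\pi}^\pi|\hat a(\la)|^2|\la|^{2\al-1}d\la .
\end{equation}
Let $y=\sum_J\ell(J)^{-\al}y_J\1_J$, extended by zero to $\mathbb Z$. We claim that
\begin{equation}\label{eq:dual}
\int_{-\pi}^\pi|\hat y(\la)|^2|\la|^{1-2\al}d\la\le C\sum_Jy_J^2 .
\end{equation}
With $y_J=\ell(J)^{-\al}\langle a,\1_J\rangle$, the left side of \eqref{eq:compare} equals both $\sum_Jy_J^2$ and $\langle a,y\rangle$. So \eqref{eq:compare} follows from \eqref{eq:dual} by the Parseval and Cauchy--Schwarz inequalities.

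To prove \eqref{eq:dual}, observe that $|\la|^{1-2\al}\le C\sum_{k\ge1}k^{2\al-2}|e^{ik\la}-1|^2$ on $[-\pi,\pi]$, as one sees by keeping the terms $k\le\pi/|\la|$. Set $A_\ell^2=\sum_{J\in\cj_\ell}y_J^2$. A shift by $k$ moves at most $k\wedge\ell$ points out of an interval of $\cj_\ell$. Therefore, in Euclidean norm,
\[
|y(\cdot+k)-y|\le2\sum_\ell\ell^{-\al}(k\wedge\ell)^{1/2}A_\ell
=2k^{1/2-\al}\sum_\ell\omega(k/\ell)A_\ell,
\]
where $\omega(t)=\min(t^\al,t^{\al-1/2})$. Both $\sum_\ell\omega(k/\ell)$ and $\sum_kk^{-1}\omega(k/\ell)$ are bounded by a constant depending on $\al$. Hence the left side of \eqref{eq:dual} is at most
\[
C\sum_{k\ge1}\frac1k\Big(\sum_\ell\omega(k/\ell)A_\ell\Big)^2
\le C\sum_{k\ge1}\frac1k\sum_\ell\omega(k/\ell)A_\ell^2\le C\sum_\ell A_\ell^2 .\qedhere
\]
\end{proof}

We denote by $\cu_0$ the $\sigma$-field generated by $R,V,X^1,Z'$ on $\{1,\ldots,n\}$, and by $\cu$ the one generated by $\cu_0$ and the $\xi_J$. The sequence $Z$ is independent of $\cu$, while $U$ and $v$ are $\cu$-measurable.

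\subsection{Integration by parts}

Write $\partial_J$ for the derivative in $\xi_J$. A family $(x_J)_{J\in\cj}$ of $\cu$-measurable variables in $L^4$ is called \emph{admissible} if each $x_J$ is a $C^1$ function of $\xi_J$ for almost every value of the other variables, with $\partial_Jx_J\in L^2$.

\begin{proposition}\label{prop:ibp}
We always have $I_{n,L}\le Cn$. If $j<\infty$ and $(x_J)$ is admissible, set
\[
w_i=v_i-\sum_{J\ni i}x_J,\qquad
D=\frac1\ep\sum_J\ell(J)^\al\,(x_J\xi_J-\partial_Jx_J).
\]
Then
\begin{equation}\label{eq:twoterms}
I_{n,L}\le2\|D\|_2^2+\frac2{s^2}\Big\|\be\Big[\sum_{i=1}^nw_iZ_i\,\Big|\,\cg_{n,L}\Big]\Big\|_2^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $F$ be smooth with compact support, or a polynomial. Using \eqref{eq:score}, the identity $\partial_\te\vp_\Sigma=\frac12\sum\dot\Sigma_{ik}\partial_{ik}\vp_\Sigma$ and Gaussian integration by parts, we get
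\begin{equation}\label{eq:weak}
\be[F(X)\Lambda]=\frac12\sum_{i,k}\dot\Sigma_{ik}\,\be[\partial_{ik}F(X)]+\sum_i\be[g(X_i)\partial_iF(X)].
\end{equation}
By \eqref{eq:VX}, the right side equals $\sum_i\be[(V_i+g(X_i))\partial_iF(X)]$. Integrating by parts in $Z_i$ yields
\[
\Lambda=\be\Big[\sum_i\Big(\frac{Z_i}s\big(V_i+g(X_i)\big)-g'(X_i)\Big)\,\Big|\,X\Big].
\]
Given $\cu$, the summands are independent and centered. Their second moments are bounded, so $I_{n,L}\le\|\Lambda\|_2^2\le Cn$.

Assume now $j<\infty$. We have $U_i+sZ_i'=X_i+s(Z_i'-Z_i)$, and $Z'-Z$ is independent of $X$. The definition of $\tilde g$ inverts the convolution with a centered Gaussian law of variance $2s^2$. Thus $\be[\tilde g(U_i+sZ_i')\,|\,X]=g(X_i)$, and for compactly supported $F$,
\[
\be[F(X)\Lambda]=\sum_i\be[v_i\,\partial_iF(X)]
=\sum_i\be[w_i\,\partial_iF(X)]+\sum_J\be\Big[x_J\sum_{i\in J}\partial_iF(X)\Big].
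\]
In the first sum we integrate by parts in $Z_i$. In the second we use $\sum_{i\in J}\partial_iF(X)=\ep^{-1}\ell(J)^\al\partial_J(F(X))$ and integrate by parts in $\xi_J$. We obtain
\[
\Lambda=\be\Big[D+s^{-1}\sum_iw_iZ_i\,\Big|\,X\Big],
\]
and conditioning on $\cg_{n,L}$ gives \eqref{eq:twoterms}.
\end{proof}

\section{Information in the unordered sample}\label{sec:info}

We bound the second term in \eqref{eq:twoterms} in two steps, and then choose the family $(x_J)$.

\subsection{Independent observations with close means}

Let $\vp$ be the standard Gaussian density. Define $\beta\in(0,1)$ and a probability density $\vp_0$ by
\[
\beta\vp_0(y)=\min\{\vp(y),\vp(y-1)\}.
\]
Let $\ck$ be the Hilbert space with norm $\|\zeta\|_\ck^2=\int\zeta^2/\vp_0$, and set $\eta_u(y)=(y-u)\vp(y-u)$. For $u\in[0,1]$ we have
\[
\vp(\cdot-u)\ge\beta\vp_0,\qquad\|\vp(\cdot-u)\|_\ck+\|\eta_u\|_\ck\le C,\qquad\int\eta_u=0 .
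\]

\begin{lemma}\label{lem:hide}
Let $N\ge1$, $u_1,\ldots,u_N\in[0,1]$ and $w_1,\ldots,w_N\in\R$. Let $z_1,\ldots,z_N$ be i.i.d.\ standard Gaussian variables, and let $\mathcal S$ be generated by the unordered sample $\{u_i+z_i\}$. Then, with a universal constant $C$,
\[
\Big\|\be\Big[\sum_iw_iz_i\,\Big|\,\mathcal S\Big]\Big\|_2^2
\le\frac CN\Big(\Big\|\sum_iw_i\eta_{u_i}\Big\|_\ck^2+\sum_iw_i^2\Big).
\]
\end{lemma}

\begin{proof}
Put $\vp_i=\vp(\cdot-u_i)$. Let $F$ be a bounded symmetric function on $\R^N$ with $\|F(u+z)\|_2\le1$. Write $\langle F,\zeta_1\cdots\zeta_N\rangle$ for its integral against $\zeta_1\otimes\cdots\otimes\zeta_N$, which does not depend on the order of the factors. For a set $E$ of indices, put $P_E=\prod_{i\notin E}\vp_i$.

We claim that if $|E|=k\in\{1,2\}$ and $\zeta_1,\ldots,\zeta_k\in\ck$ have integral zero, then
\begin{equation}\label{eq:clone}
|\langle F,\zeta_1\cdots\zeta_kP_E\rangle|\le CN^{-k/2}\prod_{l=1}^k\|\zeta_l\|_\ck .
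\end{equation}
Write $\vp_i=\beta\vp_0+(1-\beta)\tilde\vp_i$, where $\tilde\vp_i$ is a probability density. Expanding the product gives $P_E=\mathbb E[\vp_0^a\tilde P]$. Here $\mathbb E$ averages over the choices of factors, $a$ is binomial with parameters $N-k$ and $\beta$, and $\tilde P$ is the product of the chosen $\tilde\vp_i$.

For fixed choices, we have to integrate $F\prod_{l\le k}(\zeta_l/\vp_0)(y_l)$ against $\vp_0^{a+k}\tilde P$. By symmetry of $F$, the product can be replaced by its average over all injective placements of its $k$ arguments among the $a+k$ variables with law $\vp_0$. Since the $\zeta_l$ have integral zero, placements on different sets are orthogonal. The average therefore has second moment at most
\[
\frac{k!}{(a+1)\cdots(a+k)}\prod_l\|\zeta_l\|_\ck^2 .
\]
Moreover,
\[
\mathbb E\frac1{(a+1)\cdots(a+k)}\le\frac{\beta^{-k}}{N\cdots(N-k+1)},\qquad
\mathbb E\langle F^2,\vp_0^{a+k}\tilde P\rangle=\langle F^2,\vp_0^kP_E\rangle\le\beta^{-k},
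\]
where the last step uses $\vp_0\le\vp_i/\beta$ for $i\in E$. The Cauchy--Schwarz inequality now gives \eqref{eq:clone}.

Next, $\be[F(u+z)z_i]=\langle F,\eta_{u_i}P_{\{i\}}\rangle$. For $i\ge2$ we have $P_{\{i\}}-P_{\{1\}}=(\vp_1-\vp_i)P_{\{1,i\}}$. Consequently,
\[
\be\Big[F(u+z)\sum_iw_iz_i\Big]
=\Big\langle F,\Big(\sum_iw_i\eta_{u_i}\Big)P_{\{1\}}\Big\rangle
+\sum_{i\ge2}w_i\big\langle F,\eta_{u_i}(\vp_1-\vp_i)P_{\{1,i\}}\big\rangle .
\]
By \eqref{eq:clone}, this is at most $CN^{-1/2}\|\sum_iw_i\eta_{u_i}\|_\ck+CN^{-1}\sum_i|w_i|$. We take the supremum over $F$ and use $(\sum_i|w_i|)^2\le N\sum_iw_i^2$.
\end{proof}

\subsection{Long memory observations}

We apply Lemma \ref{lem:hide} conditionally on $\cu$, after grouping the indices according to the value of $U_i$.

\begin{proposition}\label{prop:hide}
Assume $j<\infty$, and let $w_1,\ldots,w_n$ be $\cu$-measurable. Suppose that there are $A>0$ and, for each window $W$, an event $\Omega_W\in\cu$ such that:
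\begin{itemize}
\item[(a)] $w_i^2\le A$ on $\Omega_W$, for all $i\in W$;
\item[(b)] $\be[\1_{\Omega_W^c}\sum_{i\in W}w_i^2]\le A$;
\item[(c)] $\be[\1_{\Omega_W}|\sum_{i\in W}w_i\psi(U_i)|^2]\le AL\,[\psi]^2$ for all bounded measurable $\psi$.
\end{itemize}
Then
\[
\Big\|\be\Big[\sum_{i=1}^nw_iZ_i\,\Big|\,\cg_{n,L}\Big]\Big\|_2^2\le C\,\frac nL\,A\,(\log L)^{j+1}.
\]
\end{proposition}

\begin{proof}
For $\nu\in\mathbb Z$, consider the cell $K_\nu=[s\nu,s(\nu+1))$, and set
\[
p_\nu=\bp(U_0\in K_\nu),\qquad W_\nu=\{i\in W;\,U_i\in K_\nu\},\qquad N_\nu=|W_\nu| .
\]
Enlarge $\cg_{n,L}$ by revealing $\cu$ and all the unordered samples $\{X_i;\,i\in W_\nu\}$. This can only increase the norm to be bounded. Given $\cu$, the sums $\sum_{i\in W_\nu}w_iZ_i$ are centered, and different groups are independent. The squared norm is thus at most $\sum_W\sum_\nu\be[\iota_{W,\nu}]$, where $\iota_{W,\nu}$ is the left side of Lemma \ref{lem:hide} for the group $W_\nu$, with $u_i=U_i/s-\nu$ and $z_i=Z_i$. We have two bounds:
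\begin{equation}\label{eq:iota}
\iota_{W,\nu}\le\sum_{i\in W_\nu}w_i^2,\qquad
\iota_{W,\nu}\le\frac C{N_\nu}\Big(\|T_\nu\|_\ck^2+\sum_{i\in W_\nu}w_i^2\Big),
\end{equation}
where $T_\nu=\sum_{i\in W}w_i\1_{K_\nu}(U_i)\,\eta_{U_i/s-\nu}$.

Fix $W$. By (b) and the first bound, the event $\Omega_W^c$ contributes at most $A$. Choose $C_0$ so that the cells with $|\nu|>C_0\sqrt{\log L}$ have total probability at most $1/L$. By (a), these cells also contribute at most $A$. From now on, $|\nu|\le C_0\sqrt{\log L}$.

Applying (c) to the coordinates of $T_\nu$ in an orthonormal basis of $\ck$ gives
\[
\be[\1_{\Omega_W}\|T_\nu\|_\ck^2]\le CALp_\nu(\log L)^j .
\]
By the second bound in \eqref{eq:iota}, the event $\Omega_W\cap\{N_\nu\ge Lp_\nu/2\}$ contributes at most $CA(\log L)^j$ to $\be[\iota_{W,\nu}]$. On $\Omega_W\cap\{N_\nu<Lp_\nu/2\}$, the first bound gives $\iota_{W,\nu}\le ALp_\nu$. Since there are $O(\sqrt{\log L})$ cells left, it suffices to prove
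\begin{equation}\label{eq:count}
\bp(N_\nu<Lp_\nu/2)\le\frac C{Lp_\nu}.
\end{equation}

Expand
\[
\1_{K_\nu}(U_i)=p_\nu+\sum_{q=1}^{Q+1}c_qh_q(\bar U_i)+\psi(U_i),
\]
where $\psi(U_0)$ has rank at least $Q+2$ and $\|\psi(U_0)\|_2^2\le p_\nu$. By \eqref{eq:sum1}, \eqref{eq:S} and Chebyshev's inequality, $|\sum_{i\in W}\psi(U_i)|$ exceeds $Lp_\nu/4$ with probability at most $C/(Lp_\nu)$.

For the polynomial part, note that $|c_q|\le Cp_\nu(\log L)^{q/2}$. By \eqref{eq:sum1} and (G1), we have $\|\sum_{i\in W}h_q(\bar U_i)\|_p\le C_pL^{1-\al}$ for $1\le q\le Q+1$. The sum of the polynomial parts thus exceeds $Lp_\nu/4$ in absolute value with probability at most $C_p\big((\log L)^{(Q+1)/2}L^{-\al}\big)^p$. For $p=2/\al$ this is at most $C/L$, and \eqref{eq:count} follows.
\end{proof}

\subsection{Choice of the low frequency field}

When $2j\al<1$, a single scale suffices. We use it to cancel the first empirical moments exactly.

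\begin{proposition}\label{prop:sub}
If $2j\al<1$, then $I_{n,L}\le C\,\frac nL\,L^{2j\al}$.
\end{proposition}

\begin{proof}
Set $\delta=\al/4$, $p=3/\delta$ and $d=Q(Q+1)/2$. Fix an integer $m>8pd$ and put $K=(Q+1)m$. By the bound $I_{n,L}\le Cn$, we may assume $L\ge K$. Cut each window into $K$ intervals of length at least $L/(2K)$, and apply Lemma \ref{lem:split} to these intervals, with the single scale $\ell=L$.

Fix a window $W$, with intervals $J_1,\ldots,J_K$ and associated variables $\xi_1,\ldots,\xi_K$. For $0\le q\le Q$ and $1\le k\le K$, define
\[
M_{qk}=L^{q\al-1}\sum_{i\in J_k}h_q(\bar U_i),\qquad
b_q=L^{q\al-1}\sum_{i\in W}v_ih_q(\bar U_i).
\]
These are polynomials of bounded degree in Gaussian variables. By Lemma \ref{lem:sums}, \eqref{eq:S} and (G1), for every $p'<\infty$,
\begin{equation}\label{eq:Mb}
\|M\|_{p'}+\|\partial_{\xi_k}M\|_{p'}\le C_{p'},\qquad
\|b\|_{p'}+\|\partial_{\xi_k}b\|_{p'}\le C_{p'}L^\ka .
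\end{equation}

\smallskip\noindent
\emph{Step 1: Nondegeneracy of $M$.}
Given $\cu_0$, the entry $M_{qk}$ is a polynomial of degree $q$ in $\xi_k$ alone. Its leading coefficient is $(\ep/\sqrt{1-s^2})^q|J_k|/L$, which is deterministic and bounded below. Split the columns into $m$ groups of $Q+1$, and let $\Delta_1,\ldots,\Delta_m$ be the corresponding determinants.

Given $\cu_0$, the $\Delta_l$ are independent polynomials of total degree $d$. The homogeneous part of degree $d$ of $\Delta_l$ is the Vandermonde determinant of its variables $\xi_k$, multiplied by a constant bounded below. The projection on the $d$-th chaos depends only on this homogeneous part, so $\be[\Delta_l^2\,|\,\cu_0]\ge c$. By the Cauchy--Binet formula, $\det(MM^T)\ge\max_l\Delta_l^2$. Applying (G3) conditionally, we get
\[
\bp\big(\det(MM^T)\le t\big)\le Ct^{m/(2d)} .
\]
Our choice of $m$ ensures that $\|1/\det(MM^T)\|_{4p}\le C$.

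\smallskip\noindent
\emph{Step 2: The divergence term.}
Set
\[
(x_{J_1},\ldots,x_{J_K})^T=x=M^T(MM^T)^{-1}b .
\]
For each $k$, some $\Delta_l$ does not involve $\xi_k$ and is almost surely nonzero. Hence $x$ is smooth in $\xi_k$ for almost every value of the other variables. The entries of $x$ and of $\partial_{\xi_k}x$ are polynomials in $M,b$ and their derivatives, linear in $(b,\partial_{\xi_k}b)$, divided by at most two powers of $\det(MM^T)$. Step 1, \eqref{eq:Mb} and H\"older's inequality give
\begin{equation}\label{eq:x}
\|x\|_p+\|\partial_{\xi_k}x\|_p\le CL^\ka .
\end{equation}
In particular, the family obtained from all windows is admissible.

Write $D=\sum_WD_W$. The variable $D_W$ depends only on $\cu_0$ and on the $\xi_k$ attached to $W$. Integration by parts gives $\be[D_W\,|\,\cu_0]=0$. The $D_W$ are therefore orthogonal, and by \eqref{eq:x},
\begin{equation}\label{eq:D}
\|D\|_2^2\le C\,\frac nL\,L^{2\al+2\ka}=C\,\frac nL\,L^{2j\al}.
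\end{equation}

\smallskip\noindent
\emph{Step 3: The remainder.}
We check the conditions of Proposition \ref{prop:hide} with
\[
A=CL^{2\ka+2\delta}\log L,\qquad
\Omega_W=\Big\{\max_{i\in W}|v_i|\le L^\delta,\ |x|\le L^{\ka+\delta}\Big\}.
\]
Condition (a) is clear. By (G1) and \eqref{eq:x}, we have $\bp(\Omega_W^c)\le CL^{1-p\delta}=CL^{-2}$. Since $\|w_i\|_4\le CL^\ka$, the Cauchy--Schwarz inequality gives (b).

For (c), the relation $Mx=b$ says that $\sum_{i\in W}w_ih_q(\bar U_i)=0$ for $0\le q\le Q$. Let $\psi^>$ be obtained from $\psi$ by removing these Hermite components. It has rank at least $Q+1$. Also $[\psi^>]\le C[\psi]$, because $\psi-\psi^>$ is a polynomial of degree at most $Q$ with coefficients bounded by $C\|\psi(U_0)\|_2$. We have
\[
\sum_{i\in W}w_i\psi(U_i)=\sum_{i\in W}v_i\psi^>(U_i)-\sum_{k=1}^Kx_{J_k}\sum_{i\in J_k}\psi^>(U_i).
\]
Apply \eqref{eq:sum2} to the first sum. In the second, use $|x|\le L^{\ka+\delta}$ on $\Omega_W$ and then \eqref{eq:sum1}. Since $S_{Q+1}(L)\le1+\log L$, this proves (c).

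The second term in \eqref{eq:twoterms} is thus at most $C\frac nLL^{2\ka+2\delta}(\log L)^{j+2}$. As $\delta<\al$, it is dominated by the right side of \eqref{eq:D}.
\end{proof}

In the critical case, each scale costs the same amount. Sharing the field among many scales gains a logarithm.

\begin{proposition}\label{prop:crit}
If $2j\al=1$, then $I_{n,L}\le Cn/\log L$.
\end{proposition}

\begin{proof}
Here $j\ge2$ and $\al\le1/4$. We may assume that $L$ is large enough for $m=\lfloor\al\log_2L\rfloor$ to be at least $1$. Take the scales $\ell=2,4,\ldots,2^m$. Let $\cj_\ell$ be the partition of $\{1,\ldots,n\}$ into consecutive intervals of length $\ell$, the last one possibly shorter.

If $i\in J\in\cj_\ell$, the correlation of $\xi_J$ and $\bar U_i$ is $\rho_\ell=\ep\ell^{-\al}/\sqrt{1-s^2}$. Hence $\be[h_q(\xi_J)\,|\,U_i]=\rho_\ell^qh_q(\bar U_i)$. Write $\be[v_i\,|\,U_i]=\sum_{q<j}c_qh_q(\bar U_i)$, with bounded coefficients independent of $i$, and choose
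\[
x_J=\frac1m\sum_{q<j}c_q\,\rho_{\ell(J)}^{-q}\,h_q(\xi_J).
\]
This family is admissible. Each index lies in exactly $m$ intervals, so $\be[w_i\,|\,U_i]=0$. Since $\xi h_q(\xi)-h_q'(\xi)=h_{q+1}(\xi)$ and the $\xi_J$ are independent,
\begin{equation}\label{eq:Dcrit}
\|D\|_2^2\le\frac C{m^2}\sum_\ell\frac n\ell\,\ell^{2j\al}\le\frac{Cn}m .
\end{equation}

We turn to the remainder. Since $\rho_\ell^{-(j-1)}\le C\ell^{1/2}\le CL^{\al/2}$, we have
\begin{equation}\label{eq:wcrit}
\be[w_i^2\,|\,U_i]\le CL^\al(1+|U_i|)^{2j},\qquad\|w_i^2\|_p\le C_pL^{1/4}.
\end{equation}
The variable $w_i\psi(U_i)$ is a centered function of the Gaussian vector
\[
\big(R_i+X_i^1,\ Z_i',\ V_i,\ (\xi_J)_{J\ni i}\big),
\]
whose coordinates are independent, with variances at least $1/2$. If $|i-k|\ge L^\al$, no interval contains both $i$ and $k$. The cross-covariance of the two vectors then reduces to $\mathrm{Cov}(\Xi_i,\Xi_k)$. For such pairs we use \eqref{eq:decay} and (G2) with $q=1$, and for the other pairs the Cauchy--Schwarz inequality. Together with \eqref{eq:wcrit}, this gives
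\[
\Big\|\sum_{i\in W}w_i\psi(U_i)\Big\|_2^2\le CL^\al\,[\psi]^2\,L\,(L^\al+L^{1-2\al})\le CL^{2-\al}[\psi]^2 .
\]
So (c) holds with $A=CL^{1-\al}$. For $\Omega_W=\{\max_{i\in W}w_i^2\le L^{1/2}\}$, condition (a) is immediate, and (b) follows from \eqref{eq:wcrit} with $p$ large. The second term in \eqref{eq:twoterms} is therefore at most $CnL^{-\al}(\log L)^{j+1}$, which is dominated by the right side of \eqref{eq:Dcrit}.
\end{proof}

We can now give the precise form of Theorem \ref{thm:loose}.

\begin{theorem}\label{thm:info}
Assume Hypothesis \ref{hyp}. Let $\te\in\Theta$ be such that $g_\te\not\equiv0$, and let $j=j(\te)$. Then, for all $n\ge2$ and all divisors $L\ge2$ of $n$,
\[
I_{n,L}(\te)\le\frac{Cn}{S_j(L)},\qquad\text{and}\qquad I_{n,n}(\te)\ge\frac{c_\te\,n}{S_j(n)} .
\]
The constant $C$ does not depend on $n$, $L$ or $\te$, and $c_\te>0$ does not depend on $n$.
\end{theorem}

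\begin{proof}
The upper bound is Proposition \ref{prop:sub} if $2j\al<1$, and Proposition \ref{prop:crit} if $2j\al=1$. In the remaining cases $S_j(L)$ is bounded, and Proposition \ref{prop:ibp} suffices.

For the lower bound, write $g=\sum_qa_qh_q$. Take $q=j$ if $j<\infty$. Otherwise take any $q\ge Q+2$ with $a_{q-1}\ne0$. The variable $F=\sum_{i=1}^nh_q(X_i)$ is $\cg_{n,n}$-measurable. By \eqref{eq:weak} and $\dot\Sigma_{ii}=0$,
\[
\be[F\Lambda]=n\,\be[g(X_1)h_q'(X_1)]=n\,q!\,a_{q-1}\ne0 .
\]
By \eqref{eq:decay}, we also have $\|F\|_2^2=q!\sum_{i,k}\Sigma_{ik}^q\le C_qnS_q(n)$. We conclude from $\be[F\Lambda]^2\le\|F\|_2^2\,I_{n,n}$.
\end{proof}

\section{Examples}\label{sec:examples}

This section proves Theorem \ref{thm:minimax}. We return to $\Theta\subset(0,\infty)$.

\subsection{Two fractional Ornstein--Uhlenbeck models}

The stationary solution of \eqref{eq:ou} is $Y_t=\int_{-\infty}^te^{-\te(t-u)}dB_u$. Its covariance function is $\te^{-2H}\gamma(\te t)$, where
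\begin{align*}
\gamma(t)&=\frac{H(2H-1)}2\int_\R e^{-|u|}|t-u|^{2H-2}du\\
&=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi}\int_\R e^{itx}\frac{|x|^{1-2H}}{1+x^2}\,dx
\end{align*}
and $\gamma(0)=H\Gamma(2H)$; see \cite{CKM}. The sampled sequence therefore has spectral density
\begin{equation}\label{eq:fY}
f^Y_\te(\la)=\Gamma(2H+1)\sin(\pi H)\,\tau^{2H}\sum_{k\in\mathbb Z}\frac{|\la+2\pi k|^{2\al-1}}{\te^2\tau^2+(\la+2\pi k)^2}.
\end{equation}
The term $k=0$ satisfies the bounds of Hypothesis \ref{hyp}(i). The sum of the other terms is positive and smooth on $\Theta\times[-\pi,\pi]$. Thus $X_i=\te^HY_{t_i}/\sqrt{\gamma(0)}$ satisfies Hypothesis \ref{hyp}(i), with
\[
\Phi_\te(x)=\sqrt{\gamma(0)}\,\te^{-H}x,\qquad g_\te(x)=-Hx/\te,\qquad j=2 .
\]
The stationary solution of \eqref{eq:vas} is $\te$ plus $\te^H$ times the previous one. It corresponds to the same sequence $X$, with
\[
\Phi_\te(x)=\te+\sqrt{\gamma(0)}\,x,\qquad g_\te=1/\sqrt{\gamma(0)},\qquad j=1 .
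\]

We shall also need the formula
\begin{equation}\label{eq:gammaprime}
\gamma'(t)=-\frac{H(2H-1)}2\int_0^\infty e^{-u}\big(|t-u|^{2H-2}-|t+u|^{2H-2}\big)du .
\end{equation}
It shows that $\gamma'$ is continuous and strictly negative on $(0,\infty)$. Splitting the integral at $u=t/2$ gives $|\gamma'(t)|\le Ct^{-2\al-1}$ for $t\ge\tau\min\Theta$.

\subsection{Minimax risks}

The following Cram\'er--Rao argument converts information into risk.

\begin{lemma}\label{lem:lower}
We have $\crr(n,L)\ge cS_j(L)/n$, with $j=2$ for \eqref{eq:ou} and $j=1$ for \eqref{eq:vas}.
\end{lemma}

\begin{proof}
Let $\hat\te$ be $\cg_{n,L}$-measurable, with maximal risk $e^2$. Projecting on $\Theta$, we may assume that it is bounded. Since the model is a smooth Gaussian family, the bias $b(\te)=\be_\te[\hat\te]-\te$ is differentiable, and
\[
1+b'(\te)=\be_\te[(\hat\te-\te)\Lambda]\le e\sqrt{I_{n,L}(\te)} .
\]
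As $|b|\le e$, the mean value theorem gives a point where $|b'(\te)|\le2e/|\Theta|$. At this point, Theorem \ref{thm:info} yields $1\le e\,(C\sqrt{n/S_j(L)}+2/|\Theta|)$. The claim follows because $n/S_j(L)\ge1$.
\end{proof}

For the upper bounds, let $\Pi$ be the orthogonal projection of $\R^n$ which subtracts from each coordinate the mean of its window. Consider the $\cg_{n,L}$-measurable statistic
\[
T_L=\frac1n\big|\Pi(Y_{t_1},\ldots,Y_{t_n})\big|^2 .
\]

\begin{lemma}\label{lem:upper}
For both equations, $\mathrm{Var}_\te(T_L)\le CS_2(L)/n$.
\end{lemma}

\begin{proof}
Let $\Sigma^Y$ be the covariance of the sample. Since $\Pi$ annihilates its mean, $\mathrm{Var}(T_L)=2n^{-2}\|\Pi\Sigma^Y\Pi\|_{\rm HS}^2$. We bound this norm block by block. By \eqref{eq:decay}, a pair of equal or adjacent windows contributes at most $CLS_2(L)$.

Consider two windows whose indices differ by $d\ge2$. Subtracting a constant from the corresponding block of $\Sigma^Y$ does not change its projection. By the bound on $\gamma'$, the constant can be chosen so that all entries become at most $CL\,(dL)^{-2\al-1}$ in absolute value. The contribution is then at most
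\[
CL^{2-4\al}d^{-4\al-2}\le CLS_2(L)\,d^{-2}.
\]
Summing over pairs of windows gives $\|\Pi\Sigma^Y\Pi\|_{\rm HS}^2\le CnS_2(L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The lower bounds are given by Lemma \ref{lem:lower}. For the upper bounds we use the following observation. If the mean $\te\mapsto\be_\te[T]$ of a statistic has a derivative of absolute value at least $c$ on $\Theta$, then projecting $T$ on the range of this map and inverting gives an estimator with risk at most $c^{-2}\mathrm{Var}_\te(T)$.

For \eqref{eq:ou}, formula \eqref{eq:fY} shows that $\dot f^Y_\te\le-c$. Hence $\dot\Sigma^Y\le-c\,\mathrm{Id}$, and
\[
\partial_\te\be_\te[T_L]=\frac1n\mathrm{Tr}(\Pi\dot\Sigma^Y)\le-c\Big(1-\frac1L\Big)\le-\frac c2 .
\]
Lemma \ref{lem:upper} then gives $\crr(n,L)\le CS_2(L)/n$, which proves (i).

For \eqref{eq:vas}, we have $\be_\te[T_2]=\frac12(\gamma(0)-\gamma(\te\tau))$. Its derivative is bounded below on $\Theta$ by \eqref{eq:gammaprime}, so $\crr(n,2)\le C/n$.

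It remains to treat the maximizer of \eqref{eq:pseudo}. For \eqref{eq:ou}, it is the estimator obtained as above from $T=\frac1n\sum_iY_{t_i}^2$, whose mean is $\gamma(0)\te^{-2H}$. By \eqref{eq:decay}, its risk is at most $CS_2(n)/n$. For \eqref{eq:vas}, it is the projection of the sample mean on $\Theta$, with risk at most $CS_1(n)/n\le Cn^{2H-2}$. This proves (iii) and completes the proof of (ii).
\end{proof}

\begin{remark}
In \cite{CT} the equation starts from a fixed point $a$. For both examples, this solution is $Y_t^a=Y_t+e^{-\te t}(a-Y_0)$. Compare the samples of $Y^a$ and $Y$ at times $t_{n_0+1},\ldots,t_{n_0+n}$, conditionally on all variables in \eqref{eq:decomp} except the $Z_i$ with $i>n_0$. They are Gaussian with the same covariance, a multiple of the identity bounded below, and their means differ by at most $Ce^{-cn_0}|a-Y_0|$. Their laws are thus within $Ce^{-cn_0}$ in total variation. Since the loss is bounded on $\Theta$, parts (i) and (ii) of Theorem \ref{thm:minimax} also hold for $Y^a$ once the first $n_0=\lceil C\log n\rceil$ observations are discarded, with $C$ large enough. The constants then depend on $a$ as well.
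\end{remark}

\end{document}
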